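# The $L_\alpha$ Mallows Partition Function: Near-Optimal Lower Bounds for Approximate and Exact Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_\alpha$ Mallows model gives a ranking $\pi$ probability proportional to $\exp(-\beta\sum_i|\pi(i)-\sigma(i)|^\alpha)$. For fixed $\alpha\ge1$ and $\beta>0$, Alimohammadi and Asgari approximate its partition function to relative error $\epsilon$ in time $n\,e^{O(\lambda)}$, where $\lambda=\log(n/\epsilon)$. We determine how far this can be improved.

Fix rational $\alpha,\beta>0$. Under the counting exponential time hypothesis (#ETH), no algorithm that tolerates an exponentially small perturbation of the distance runs in time $\mathrm{poly}\cdot\exp(o(\lambda^{1/(1+\alpha)}/\log\lambda))$. This is optimal up to the factor $\log\lambda$. For the unperturbed model, assuming $\mathrm{VP}\ne\mathrm{VNP}$, the partition function can be evaluated exactly by arithmetic circuits of polynomial size if and only if $\alpha$ is an integer.

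Both results follow from a reduction of nearly linear size. It shows that, under #ETH, permanents of $n\times n$ circulant or symmetric Toeplitz matrices cannot be computed in time $2^{o(n/\log n)}$.

## 1 Introduction

Fitting a ranking model by maximum likelihood requires its normalizing constant. For the Mallows model with Kendall's distance, this constant is an explicit product. Alimohammadi and Asgari [1] propose to learn the distance from data, within the family $d_\alpha(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|^\alpha$. The constant then becomes a permanent.

For a *table* $t=(t_1,\dots,t_{n-1})$ of positive weights, put $t_0=1$ and
$$Z_n(t):=\sum_{\pi\in S_n}\prod_{i=1}^n t_{|\pi(i)-i|}=\operatorname{per}\big(t_{|i-j|}\big)_{i,j\le n}.$$
The $L_\alpha$ partition function $Z_n(\alpha,\beta)$ is the value at $t_k=e^{-\beta k^\alpha}$. The approximation scheme of [1] truncates the table and runs a dynamic program (DP) whose cost is exponential in the bandwidth.

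The matrix is symmetric and Toeplitz, so it has only $n-1$ free entries. One might hope to exploit this and obtain a running time polynomial in $\log(1/\epsilon)$, or even a short exact formula.

A lower bound has to be formulated with care. Exact computation is described as NP-hard in [1]. For fixed $(\alpha,\beta)$, however, there is only one instance of each size, and its digits can be stored as advice. NP-hardness would therefore imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. We consider two formulations, both of which cover the DP of [1]. In the first, the table is part of the input and is promised to be extremely close to the $L_\alpha$ table. In the second, the table is exactly $L_\alpha$, and we count arithmetic operations on its entries.

We prove three results.

**Toeplitz Permanents.** The permanent of a matrix with $m$ nonzero entries reduces to symmetric Toeplitz permanents of order $O(m\log m)$ (Theorem 2.1). Under #ETH, the Toeplitz structure thus saves at most a logarithmic factor in the exponent of Ryser's $2^{n}n^{O(1)}$ algorithm.

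**Dependence on the Accuracy.** Under #ETH, the optimal cost of relative error $\epsilon$ for tables near $L_\alpha$ is $\exp\big((\log(n/\epsilon))^{1/(1+\alpha)+o(1)}\big)$, up to polynomial factors (Theorem 3.1).

**Exact Evaluation.** Among rational exponents, only the integers admit circuits of polynomial size, unless $\mathrm{VP}=\mathrm{VNP}$. For all but countably many real exponents, non-uniform #ETH rules out size $2^{o(n/\log n)}$ (Theorem 4.1).

**Related Work.** For $\alpha=1$, the continued fraction of Guay-Paquet and Petersen [2] computes $Z_n$ in polynomial time. For other exponents, practice relies on tables for small $n$ and on importance sampling [3]. Asymptotic formulas have been studied when $\beta$ vanishes with $n$ [4, 5]. The randomized algorithm of Jerrum, Sinclair and Vigoda [6] applies to every table, at a cost polynomial in $1/\epsilon$.

Work on Toeplitz permanents has mainly produced algorithms and formulas for banded or otherwise special matrices [7, 8, 9]. Two hardness results are closest to ours. Codenotti, Shparlinski and Winterhof [10] show that approximating a Toeplitz or circulant permanent modulo a prime is as hard as computing it exactly. Brunetti, Del Lungo, Gritzmann and de Vries [11] show that reconstructing a permutation matrix from its diagonal sums is NP-hard. The latter result concerns a single coefficient of the permanent, as a polynomial in linearly many variables. Neither gives a lower bound on the time needed for evaluation. For unstructured matrices, tight exponential lower bounds are due to Dell et al. [12] and Curticapean [13].

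Several of our tools are known.

- Lemma 2.2 is a version of the queue layouts of subdivisions of Dujmović and Wood [14].
- Lemma 2.3 combines a Fourier change of basis, as in holographic reductions [15], with Möbius inversion on set partitions.
- Lemma 2.5 uses the maximizers of Spearman's footrule [16].
- Lemma 3.2 combines path switching with a symmetry, in the style of Kenyon, Randall and Sinclair [17].

The main new step is Proposition 2.4. It makes a translation-invariant matrix of linear size simulate a prescribed graph.

## 2 Hardness of Toeplitz Permanents via Charge Conservation

The hypothesis #ETH states that, for some $c>0$, the satisfying assignments of a 3-CNF formula in $N$ variables cannot be counted deterministically in time $2^{cN}$ [12]. We use it through the following theorem of [13]:

> Under #ETH, the permanent of a $0/1$ matrix with $m$ ones and no zero row or column cannot be computed in time $2^{o(m)}$.

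**Theorem 2.1.** *The permanent of a $0/1$ matrix with $m$ ones can be computed in polynomial time from permanents of symmetric Toeplitz matrices of order $n=O(m\log m)$, with zero diagonal and entries in $\{0,\dots,n^4\}$. Hence, under #ETH, such permanents cannot be computed in time $2^{o(n/\log n)}$. The same holds for circulant matrices with entries in $\{0,\dots,n^4\}$.*

In particular, the DP for bandwidth $k$ in [1, Lemma 3.4] takes time $n2^{O(k)}$. For general tables, #ETH rules out improving this to $n^{O(1)}2^{o(k/\log k)}$.

**Proof Outline:** A circulant matrix assigns weights to displacements, so it cannot address an individual row. We first rewrite the input as a union of seven monotone matchings. We then attach a charge to each edge and arrange that the charges must cancel at every row and column. A single marked edge now forces a whole interval of edges. The interval forces a reflection, whose edges have distinct displacements and can therefore be programmed individually. The reflection in turn forces the seven matchings. Only ten conservation laws are needed, so they increase the order by a constant factor. Full proofs are in Appendix A.

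### 2.1 Step 1: Reducing to monotone matchings

A *decreasing matching* is a set of positions $(x_1,y_1),\dots,(x_j,y_j)$ with $x_1<\dots<x_j$ and $y_1>\dots>y_j$. Its displacements $y_l-x_l$ are distinct.

**Lemma 2.2.** *Let $A$ be a square matrix with $m\ge2$ nonzero entries and no zero row or column. In polynomial time one can construct a matrix $B$ of order $L=O(m\log m)$ with $\operatorname{per}B=\operatorname{per}A$. Each nonzero entry of $B$ is $1$ or an entry of $A$. The support of $B$ is a disjoint union of seven decreasing matchings.*

### 2.2 Step 2: Enforcing conservation laws

Let $R$ be the product of the ten primes from $11$ to $43$, let $\omega=e^{2\pi i/R}$, and let $q$ be a power of two. Fix a finite set of *types*. A type $\tau$ has a displacement $d_\tau\in\mathbb Z$, a charge $\varphi_\tau\in\mathbb Z_R$ and a weight $w_\tau$. Define a matrix indexed by $\mathbb Z_q\times\mathbb Z_R$ by
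$$C[(x,a),(y,a')]:=1+\sum_{\tau:\ d_\tau\equiv y-x\ (\mathrm{mod}\ q)}w_\tau\,\omega^{\varphi_\tau(a'-a)}.\tag{1}$$
By the Chinese remainder theorem, $C$ is a circulant matrix of order $n=qR$.

An *edge* is a pair $(x,\tau)$ with $x\in\mathbb Z_q$. It joins the *row site* $x$ to the *column site* $x+d_\tau$. A *configuration* is a multiset of edges. For a list of charges, define
$$S(\varphi_1,\dots,\varphi_j):=\sum_{a_1,\dots,a_j\in\mathbb Z_R\ \text{distinct}}\omega^{\varphi_1a_1+\dots+\varphi_ja_j},\qquad S(\emptyset):=1.$$
Write $S_v(\Gamma)$ for the value of $S$ on the charges of the edges of $\Gamma$ that meet the site $v$.

**Lemma 2.3.** *Let $\Gamma!$ be the product of the factorials of the multiplicities in $\Gamma$. Then*
$$\operatorname{per}C=\sum_{|\Gamma|\le n}\frac{(n-|\Gamma|)!}{\Gamma!}\prod_{(x,\tau)\in\Gamma}w_\tau\prod_{v}S_v(\Gamma),\tag{2}$$
*where $v$ ranges over all row and column sites. The value $S(\varphi_1,\dots,\varphi_j)$ is an integer, and it is zero if $\sum_l\varphi_l\ne0$. It is nonzero if $\sum_l\varphi_l=0$ and $j\le10$.*

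### 2.3 Step 3: Forcing a prescribed graph

**Proposition 2.4.** *Let $B$ be an $L\times L$ matrix supported on a given disjoint union of seven decreasing matchings. In polynomial time one can construct a matrix $C$ of the form (1), of order $n=O(L)$, and a monomial $\mathfrak m$ in $19$ auxiliary variables, such that*
$$[\mathfrak m]\operatorname{per}C=\kappa\,(\operatorname{per}B)^2.$$
*Here $\kappa$ is an explicit positive integer with no prime factor larger than $n$. Each weight $w_\tau$ is a monomial of degree at most $n^2$ in each auxiliary variable, times a scalar. The scalar is either $1$ or an entry of $B$ divided by a nonzero integer of absolute value at most $R^{10}$. These integers depend only on the matchings.*

The number of auxiliary variables is constant, so polynomially many evaluations of $\operatorname{per}C$ determine this coefficient.

### 2.4 Step 4: Symmetrizing

**Lemma 2.5.** *Let $T=(c_{j-i})$ be an $n\times n$ Toeplitz matrix. Let $W(z)$ be the symmetric Toeplitz matrix of order $2n$ with zero diagonal and entry $c_{k-n}z^k$ at distance $k\ge1$ from the diagonal. Then $\operatorname{per}W(z)$ has degree at most $2n^2$, and*
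$$[z^{2n^2}]\operatorname{per}W(z)=(\operatorname{per}T)^2.$$

Theorem 2.1 follows by carrying out the two interpolations modulo small primes.

## 3 Optimal Dependence on the Accuracy

Call a table *$\eta$-close* if $|t_ke^{\beta k^\alpha}-1|\le\eta$ for all $k$. The approximation problem takes a rational table and $\epsilon\in(0,1/2)$, written in binary. It asks for $Z_n(t)$ with relative error at most $\epsilon$. Implied constants in this section may depend on $\alpha$ and $\beta$.

**Theorem 3.1.** *Fix rational $\alpha,\beta>0$, and write $\lambda=\log(n/\epsilon)$.*

1. *Lower bound: Under #ETH, no deterministic algorithm solves the approximation problem in time*
$$(\text{input length})^{O(1)}\cdot\exp\!\Big(o\Big(\frac{\lambda^{1/(1+\alpha)}}{\log\lambda}\Big)\Big),$$
*even if the table is promised to be $e^{-n^\alpha}$-close.*

2. *Upper bound: For all $\tfrac12$-close tables, the problem can be solved deterministically with*
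$$n\cdot\exp\big(O(\lambda^{1/(1+\alpha)})\big)$$
*arithmetic operations on numbers of polynomial length.*

**Proof Outline:** For the lower bound, we hide an instance of Theorem 2.1 in the low-order bits of the table. Each entry then has $O(n^\alpha)$ bits. The permanent has degree $n$, so $O(n^{1+\alpha})$ bits of accuracy recover the hidden value.

For the upper bound, we restrict the DP of [1] by the total cost of a state rather than by its bandwidth. The next lemma controls the discarded mass.

**Lemma 3.2.** *Let $A$ be a symmetric nonnegative matrix with unit diagonal, and draw $\pi$ with probability proportional to $\prod_iA_{i,\pi(i)}$. For every set $M$ of positions,*
$$\mathbb P\big(\pi(i)=j\text{ for all }(i,j)\in M\big)\le\prod_{(i,j)\in M}2A_{ij}.$$

Both proofs are in Appendix B. The lower bound includes $\alpha=1$. The exact solvability of the footrule model [2] therefore does not survive a perturbation of relative size $e^{-n}$.

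## 4 Exact Evaluation at a Fixed Exponent

We now remove the perturbation. An *arithmetic circuit* has inputs $t_1,\dots,t_{n-1}$, arbitrary integer constants, and binary gates $+,-,\times$. It *evaluates* $Z_n(\alpha,\beta)$ if it returns this number at the single point $t_k=e^{-\beta k^\alpha}$. The circuit may depend on $n$, $\alpha$ and $\beta$ in any way, and nothing is required at other inputs.

Let $s_n(\alpha,\beta)$ be the least number of gates in such a circuit. Ryser's formula, or the untruncated DP of [1], gives $s_n\le2^{O(n)}$.

The assumption $\mathrm{VP}\neq\mathrm{VNP}$ over $\mathbb C$ says that the generic permanent has no polynomial-size arithmetic circuits with complex constants [18]. Non-uniform #ETH is #ETH with Boolean circuits in place of algorithms.

**Theorem 4.1.** *Let $\beta>0$ be algebraic.*

1. *If $\alpha$ is a positive integer, then $s_n(\alpha,\beta)=O(n^{\alpha+1})$.*
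2. *If $\alpha>0$ is rational and not an integer, then $s_n(\alpha,\beta)$ is not polynomially bounded, unless $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb C$.*
3. *For all but countably many $\alpha>0$, the bound $s_n(\alpha,\beta)\le2^{o(n/\log n)}$ would contradict non-uniform #ETH.*

For example, at $\beta=1$ the exponents $1$ and $2$ are easy in this model, while $1/2$ and $3/2$ are hard.

The idea is that a circuit which is correct at a transcendental point must be correct on a whole algebraic variety. For rational $\alpha$, that variety does not contain all tables. For instance, $t_4=t_1^2$ when $\alpha=1/2$. The following identity isolates a window of diagonals, which we can choose to avoid all such relations.

**Lemma 4.2.** *For $k>n$, as polynomials in the table entries,*
$$[t_k^{2k}]\,Z_{2k+n}(t)=\operatorname{per}\big(2t_{|a-b|}+t_{2k+a-b}+t_{2k+b-a}\big)_{a,b\le n}.$$

Full proofs are in Appendix C.

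**Limitations and Future Work.** Our lower bounds are conditional and asymptotic, and the constant $R$ is large. The hard instances in Theorem 3.1 use accuracy $\exp(-\Theta(n^{1+\alpha}))$, and the theorem gives no lower bound for sampling. We do not know whether the logarithmic gap can be closed. It arises only in Lemma 2.2. Theorem 4.1 leaves a countable, possibly empty, set of irrational exponents undecided. Finally, its first part is non-uniform, so it does not provide a polynomial-time algorithm for $\alpha=2$.

## A Proofs for Toeplitz Permanents

### A.1 Monotone Layout (Proof of Lemma 2.2)

View $A$ as a weighted bipartite graph with $N$ vertices on each side.

**Splitting vertices.** Replace each vertex of degree $j$ by a path that alternates between $j$ *ports* and $j-1$ *spacers*. The ports lie on the side of the original vertex, and the path edges have weight $1$. Attach each original edge to its own port.

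Any matching that covers the spacers leaves exactly one port free. Each choice of free port arises in exactly one way. The permanent is therefore unchanged.

Number the ports on each side by $1,\dots,m$, consecutively along each path. The original edges now form a permutation $\theta$ of $[m]$.

**Sorting edges.** Let $s=\lceil\log_2m\rceil$. Sort the elements $x\in[m]$ stably by the successive bits of $\theta(x)-1$, starting from the least significant bit. This gives $\theta=\theta_s\circ\dots\circ\theta_1$, where each $\theta_j$ is the union of two increasing partial maps, one for each value of the bit.

Introduce row layers $0,\dots,s-1$ and column layers $1,\dots,s$, each a copy of $[m]$. Row layer $0$ and column layer $s$ are the ports. Replace the original edges by the following ones:

- row $(j-1,x)$ is joined to column $(j,\theta_j(x))$, for $1\le j\le s$;
- row $(j,x)$ is joined to column $(j,x)$, for $1\le j<s$.

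Each original edge has become a path of odd length. Put its weight on the first edge of that path, and weight $1$ on the others. A perfect matching uses either all the odd-numbered edges of the path, which cover both ports, or all the even-numbered edges, which cover neither. The permanent is again unchanged, and the order is $L=(s+1)m-N$.

**Ordering.** On each side, list the layers in order, followed by the spacers in the order of their ports. The edges of the first kind form two increasing matchings, and those of the second kind form one. On each side, the edges from spacers to the preceding ports form an increasing matching, as do the edges to the following ports. This gives seven in total. Reversing the column order makes them decreasing. ∎

### A.2 Charge Conservation (Proof of Lemma 2.3)

Expand the permanent, choosing one summand of (1) from each entry used. Suppose that $K$ of the choices differ from the summand $1$. They occupy distinct rows and distinct columns, and the other entries can be completed in $(n-K)!$ ways. Forgetting the $\mathbb Z_R$-coordinates gives a configuration $\Gamma$ of size $K$.

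Conversely, label the edges of $\Gamma$, and at each site give the incident edges distinct $\mathbb Z_R$-coordinates. This produces each set of choices lying over $\Gamma$ exactly $\Gamma!$ times. The sum of the phases factors over the sites. A column site $v$ contributes $S_v(\Gamma)$. So does a row site, after the substitution $a\mapsto-a$. This proves (2).

Möbius inversion over the partitions $\mathcal P$ of $[j]$ gives
$$S(\varphi_1,\dots,\varphi_j)=\sum_{\mathcal P}\prod_{Q\in\mathcal P}(-1)^{|Q|-1}(|Q|-1)!\;R\;\mathbf 1\Big\{\sum_{l\in Q}\varphi_l=0\Big\}.$$
This is an integer, and every term vanishes if the total charge is nonzero. If the total is zero and $j\geq1$, then
$$S\equiv(-1)^{j-1}(j-1)!\,R\pmod{R^2}.$$
For $j\le10$ the right side is nonzero modulo $R^2$, because $11\mid R$ and $11\nmid(j-1)!$. ∎

### A.3 Proof of Proposition 2.4

**The types.** Index the rows and columns of $B$ by $\Lambda=\{L+1,\dots,2L\}$. Let $M_1,\dots,M_7$ be the matchings, and let $X_i,Y_i\subseteq\Lambda$ be the row and column sets of $M_i$. Put $I=\{-2L,\dots,2L\}$, and let $q$ be the least power of two exceeding $8L+2$. We regard $I$ as a subset of $\mathbb Z_q$.

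The group $\mathbb Z_R$ is a product of ten cyclic groups of prime order. Denote their generators by $\gamma_{\rm fr},\gamma_{\rm mi},\gamma_{\rm on},\gamma_1,\dots,\gamma_7$. For $x\in I$, put
$$\psi_x:=-\gamma_{\rm mi}+\mathbf 1\{|x|\in\Lambda\}\,\gamma_{\rm on}+\sum_{i=1}^7\mathbf 1\{x\in X_i\cup(-Y_i)\}\,\gamma_i.$$

There are eleven families of types, one for each of the first four lines below and one for each $i\le7$.

| Family | Types | Displacement | Charge | Prescribed number of edges |
|---|---|---|---|---|
| seed | one | $-4L$ | $-\gamma_{\rm fr}$ | $1$ |
| link | one | $1$ | $-\gamma_{\rm fr}$ | $4L$ |
| rung | one | $0$ | $\gamma_{\rm fr}+\gamma_{\rm mi}$ | $4L+1$ |
| mirror | one for each $x\in I$ | $-2x$ | $\psi_x$ | $4L+1$ |
| $i$-wire | *off* and *on*, for each $(x,y)\in M_i$ | $y-x$ | $-\gamma_i$ if off, $-\gamma_i-\gamma_{\rm on}$ if on | $2\lvert M_i\rvert$ |

Each family $F$ has a variable $z_F$, which is a factor in the weight of each of its types. The mirror family and the seven wire families each have a second variable $u_F$. A type of displacement $d$ in one of these families has the further factor $u_F^{d^2}$. The on-type of $(x,y)$ has the scalar factor $B_{xy}/\rho_{xy}$, where the nonzero integer $\rho_{xy}$ is chosen in Stage 5. All other scalars are $1$.

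The monomial $\mathfrak m$ prescribes the numbers of edges in the last column. It also prescribes the sum of squared displacements: $\sum_{x\in I}4x^2$ for the mirror edges, and $2\sum_{(x,y)\in M_i}(y-x)^2$ for the $i$-wires.

Let $\Gamma$ make a nonzero contribution to $[\mathfrak m]\operatorname{per}C$ in (2). By Lemma 2.3, the charges at every site sum to zero in each of the ten components. There is exactly one seed. By translation invariance we may assume that it joins row $2L$ to column $-2L$, and multiply the final sum by $q$.

All type displacements, and all differences of points of $I$, lie in $[-4L,4L]$. Since $q>8L$, an edge of type $\tau$ from $x\in I$ to $y\in I$ satisfies $d_\tau=y-x$ as integers.

**Stage 1: The seed forces an interval.** Let $a(x)$ and $b(x)$ be the numbers of rungs and links at row site $x$. Modulo the order of $\gamma_{\rm fr}$, conservation at row $x$ and at column $x$ gives
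$$a(x)\equiv b(x)+\mathbf 1\{x=2L\},\qquad a(x)\equiv b(x-1)+\mathbf 1\{x=-2L\}.$$
Hence
$$a(x)-a(x-1)\equiv\mathbf 1\{x=-2L\}-\mathbf 1\{x=2L+1\},$$
so $a-\mathbf 1_I$ is congruent to a constant on $\mathbb Z_q$.

If this constant were nonzero, each of the $q-|I|>4L+1$ row sites outside $I$ would carry a rung. That exceeds the prescribed number. Thus $a\equiv\mathbf 1_I$, and each site of $I$ carries at least one rung. There are exactly $|I|$ rungs, so $a=\mathbf 1_I$. The first congruence and the number of links then give $b=\mathbf 1_{I\setminus\{2L\}}$.

Every row and column site in $I$ therefore meets exactly one rung and exactly one link or seed.

**Stage 2: The interval forces a reflection.** Only rungs and mirror edges have a $\gamma_{\rm mi}$-component. Each row and column site in $I$ must thus meet a mirror edge. There are exactly $|I|$ mirror edges, so they form a permutation $\mu$ of $I$. We have
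$$\sum_{x\in I}(\mu(x)-x)^2+\sum_{x\in I}(\mu(x)+x)^2=\sum_{x\in I}4x^2.$$
The first sum is prescribed to equal the right side. Hence $\mu(x)=-x$, and the mirror edge at row $x$ has charge $\psi_x$.

**Stage 3: The reflection forces the matchings.** Fix $i$. The mirror edges place the charge $\gamma_i$ on exactly the rows $X_i\cup(-Y_i)$ and the columns $(-X_i)\cup Y_i$. Only $i$-wires can cancel it. There are $2|M_i|$ such wires, so they form a bijection between these two sets.

A wire has displacement less than $L$ in absolute value, so it cannot join $\Lambda$ to $-\Lambda$. The wires therefore map $X_i$ onto $Y_i$, and $-Y_i$ onto $-X_i$.

By the strict rearrangement inequality, the decreasing bijection between two finite sets of integers is the unique maximizer of the sum of squared displacements. Here the two decreasing bijections are $M_i$ and
$$M_i^*:=\{(-y,-x):(x,y)\in M_i\}.$$
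Their sums add up to exactly the prescribed value. Hence the $i$-wires occupy $M_i\cup M_i^*$.

Displacements within $M_i$ are distinct. So each of the wires at $(x,y)$ and $(-y,-x)$ has one of the two types belonging to $(x,y)$.

**Stage 4: The on-wires form perfect matchings.** Each row and column site in $\Lambda\cup(-\Lambda)$ receives the charge $\gamma_{\rm on}$ from its mirror edge. The number of on-wires at such a site is at most $7$, and it is congruent to $1$ modulo a prime that is at least $11$. It therefore equals $1$.

The on-wires thus form a perfect matching of $\bigcup_iM_i$ and a perfect matching of its reflected copy $\bigcup_i M_i^*$. Conversely, every such pair of perfect matchings gives one configuration with the prescribed statistics and with zero total charge at every site. Each of these configurations has $\Gamma!=1$ and size
$$K=12L+3+2\sum_i|M_i|\le26L+3\le n.$$

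**Stage 5: The site factors.** Sites outside $I$ are empty. Each of the $4L+2$ row and column sites in $[-L,L]$ sees the charges $\gamma_{\rm fr}+\gamma_{\rm mi}$, $-\gamma_{\rm fr}$ and $-\gamma_{\rm mi}$. It contributes $S=2R$.

At each remaining site, the list of charges has length at most $10$ and sum zero. It is determined by the site and by which incident wire is on. Define $\rho_{xy}$ to be the product of the values of $S$ at row $x$ and column $y$ when the wire $(x,y)$ is on. By Lemma 2.3, it is a nonzero integer. A list with no zero charge has at most five blocks in any zero-sum partition, so the formula in A.2 bounds each of the two factors.

To check the stated size of $\rho_{xy}$, note that a zero-sum block containing a wire must contain the mirror edge, which is the only other edge at that site with a $\gamma_i$-component. The $\gamma_{\rm mi}$-component likewise puts the mirror edge and the rung in one block. The $\gamma_{\rm fr}$-component adds the link or seed. Only the one-block partition survives, and $|\rho_{xy}|\le(9!\,R)^2\le R^{10}$.

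When the reflected wire $(-y,-x)$ is on, row $-y$ and column $-x$ see the same lists as column $y$ and row $x$ do when $(x,y)$ is on. In both copies, the two site factors therefore cancel the denominator in $B_{xy}/\rho_{xy}$. Summing over the two perfect matchings gives
$$[\mathfrak m]\operatorname{per}C=q\,(n-K)!\,(2R)^{4L+2}\,(\operatorname{per}B)^2.\qquad∎$$

### A.4 Proofs of Lemma 2.5 and Theorem 2.1

*Proof of Lemma 2.5.* Put $h=n+\frac12$. For $\pi\in S_{2n}$,
$$\sum_i|\pi(i)-i|\le\sum_i\big(|\pi(i)-h|+|i-h|\big)=2n^2.$$
Equality holds exactly when $\pi$ exchanges the two halves of $[2n]$. The off-diagonal blocks of $W(1)$ are $T$ and its transpose, so these permutations contribute $(\operatorname{per}T)^2$. ∎

*Proof of Theorem 2.1.* We may assume that $m$ exceeds an absolute constant and that the input $A$ has no zero row or column. Apply Lemma 2.2 and Proposition 2.4, obtaining $m\le n=O(m\log m)$.

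Let $P\equiv1\pmod R$ be a prime in $(n^3,n^4]$. Send $\omega$ to an element of order $R$ in $\mathbb F_P$. For large $n$, both $\kappa$ and the $\rho_{xy}$ are units in $\mathbb F_P$, so the identity of Proposition 2.4 reduces modulo $P$.

The polynomial $\operatorname{per}C$ has degree at most $n^3$ in each variable. Interpolation on $(n^3+1)^{19}$ points therefore gives $(\operatorname{per}A)^2\bmod P$. Each evaluation is the residue of the permanent of a circulant matrix with entries in $\{0,\dots,P-1\}$.

Since $0\le\operatorname{per}A\le2^m$, any $2m+1$ such primes determine $(\operatorname{per}A)^2$, and hence $\operatorname{per}A$. These primes exist for large $n$, by the prime number theorem for the fixed modulus $R$. This proves the circulant case.

Each queried circulant matrix $T$ is Toeplitz and satisfies $0\le\operatorname{per}T\le n^{5n}$. Apply Lemma 2.5, and interpolate in $z$ modulo each of $5n+1$ primes in $(2n^2,n^4]$. This determines the integer $(\operatorname{per}T)^2$, and hence $\operatorname{per}T$. The new queries have order $2n$ and the required form.

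For either class of matrices, time $2^{o(n/\log n)}$ would give time $2^{o(m)}$ for $\operatorname{per}A$. By [13], this contradicts #ETH. ∎

## B Proofs for the Dependence on the Accuracy

### B.1 Lower Bound (Part 1 of Theorem 3.1)

Let $W=(w_{|i-j|})$ be an $n\times n$ instance of Theorem 2.1, so that $w_0=0$ and $0\le w_k\le n^4$. Choose an integer $H=\Theta(n^\alpha)$ large enough that $h=2^{-H}$ satisfies
$$(1+n^5)\,h\,e^{\beta n^\alpha}\le e^{-n^\alpha}.$$
In polynomial time, compute multiples $\tilde t_k$ of $h$ with $|\tilde t_k-e^{-\beta k^\alpha}|\le h$. For $s=0,\dots,n$, define the table
$$t^{(s)}_k=\tilde t_k+s\,h\,w_k.$$
It is $e^{-n^\alpha}$-close and has polynomial length.

The function $g(s)=Z_n(t^{(s)})$ is a polynomial of degree at most $n$. Its coefficient of $s^n$ is $h^n\operatorname{per}W$. Taking the $n$-th finite difference,
$$\operatorname{per}W=\frac1{n!\,h^n}\sum_{s=0}^n(-1)^{n-s}\binom ns g(s).$$
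All table entries are at most $2$, so $g(s)\le2^nn!$. Take $\epsilon=\frac14(h/4)^n$. Approximations of the $g(s)$ with relative error $\epsilon$ then determine the integer $\operatorname{per}W$ to within $\frac14$.

For this accuracy, $\lambda=\Theta(n^{1+\alpha})$, and so $\lambda^{1/(1+\alpha)}/\log\lambda=\Theta(n/\log n)$. An algorithm with the stated running time would compute $\operatorname{per}W$ in time $2^{o(n/\log n)}$. This contradicts Theorem 2.1. ∎

### B.2 Joint Decay (Proof of Lemma 3.2)

We may assume that $M$ is a matching, with row set $I$ and column set $J$. Let $A(I|J)$ denote $A$ with these rows and columns deleted. The probability equals $\prod_{M}A_{ij}\cdot\operatorname{per}A(I|J)/\operatorname{per}A$. It thus suffices to show
$$\operatorname{per}A(I|J)\le2^{|I|}\operatorname{per}A.\tag{3}$$
Every principal submatrix has permanent at most $\operatorname{per}A$, since its permutations extend by fixed points. After deleting the indices in $I\cap J$, we may therefore assume that $I$ and $J$ are disjoint.

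Take perfect matchings $\mu$ of $A(I|J)$ and $\nu$ of $A(J|I)$. Their union, as a multigraph, consists of alternating cycles and paths. The path ends covered by $\mu$ are the rows in $J$ and the columns in $I$. Those covered by $\nu$ are the rows in $I$ and the columns in $J$.

An even path has its ends on the same side, covered by different matchings. An odd path has its ends on opposite sides, covered by the same matching. In both cases, one end has its index in $I$ and the other in $J$. The paths are therefore the edges of a $2$-regular bipartite multigraph on $I\cup J$.

Choose a perfect matching of this multigraph, by a rule that depends only on the uncolored union. Exchange $\mu$ and $\nu$ along the chosen paths. For each $v\in I\cup J$, exactly one of row $v$ and column $v$ changes matching, so the two are now covered by the same matching.

The result is a pair of perfect matchings of $A(X|X)$ and $A(X'|X')$, where $X$ and $X'$ partition $I\cup J$. The operation preserves the union and the product of the weights, and repeating the exchange undoes it. It is thus injective, and
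$$\operatorname{per}A(I|J)\operatorname{per}A(J|I)\le\sum_{X\subseteq I\cup J}\operatorname{per}A(X|X)\operatorname{per}A(X'|X')\le4^{|I|}(\operatorname{per}A)^2.$$
The two factors on the left are equal because $A$ is symmetric. This proves (3). ∎

### B.3 Upper Bound (Part 2 of Theorem 3.1)

A position $(i,j)$ *crosses* $c$ if exactly one of $i,j$ is at most $c$. Let $E_c$ be the sum of $\beta|\pi(i)-i|^\alpha$ over the positions $(i,\pi(i))$ that cross $c$.

At most $2k$ positions of length $k$ cross $c$, and $t_k\le2e^{-\beta k^\alpha}$. Summing Lemma 3.2 over all possible sets of crossing positions gives
$$\mathbb E\,e^{E_c/2}\le\prod_{k\ge1}\big(1+4e^{-\beta k^\alpha/2}\big)^{2k}=:C_0<\infty.$$
Put $E=2\log(C_0n/\epsilon)=O(\lambda)$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$ we have $E_c\le E$ for every $c$.

After $c$ rows, the DP state is $U_c=\pi([c])\,\triangle\,[c]$. Put $r_c(j)=j-c$ for $j>c$, and $r_c(j)=c+1-j$ for $j\le c$. Each $j\in U_c$ is the column of a crossing position of length at least $r_c(j)$. Hence
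$$\beta\sum_{j\in U_c}r_c(j)^\alpha\le E_c.$$

Keep only the states for which the left side is at most $E$, and sum the weights of all paths through them, one row at a time. The output lies between $(1-\epsilon)Z_n(t)$ and $Z_n(t)$.

For any $\theta>0$, the number of states kept in one layer is at most
$$e^{\theta E}\prod_{k\ge1}\big(1+e^{-\theta\beta k^\alpha}\big)^2\le\exp\Big(\theta E+2\int_0^\infty e^{-\theta\beta x^\alpha}dx\Big)=\exp\big(\theta E+O(\theta^{-1/\alpha})\big).$$
The choice $\theta=E^{-\alpha/(1+\alpha)}$ gives $\exp(O(E^{1/(1+\alpha)}))$.

A transition between kept states uses a column within $(E/\beta)^{1/\alpha}+1$ of $c$. Each state therefore has $E^{O(1)}$ transitions, and this factor is absorbed in the bound. All intermediate values are sums of at most $n!$ products of at most $n$ table entries, so they have polynomial length. ∎

## C Proofs for Exact Evaluation

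We use two classical theorems.

- *Besicovitch* [19]: the positive real $r$-th roots of distinct $r$-th-power-free positive integers are linearly independent over $\mathbb Q$.
- *Lindemann–Weierstrass* [20]: if algebraic numbers are linearly independent over $\mathbb Q$, their exponentials are algebraically independent.

We also use the standard fact that the homogeneous components of degree at most $D$ of a circuit's output can be computed with a factor $O(D^2)$ increase in size [18].

### C.1 Proof of Lemma 4.2

A position of length $k$ has its row and column in the same residue class modulo $k$. In $[2k+n]$, the class of $a\le n$ is $\{a,a+k,a+2k\}$, and every other class has two elements. A permutation uses at most two positions of length $k$ in each class. A term containing $t_k^{2k}$ therefore uses exactly two in every class.

The two-element classes are then fully matched. In the class of $a\le n$, one row and one column are left over. Each is chosen freely from $\{a,a+2k\}$.

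Suppose the leftover row of class $a$ is matched to the leftover column of class $b$. The four choices have total weight $2t_{|a-b|}+t_{2k+a-b}+t_{2k+b-a}$, and none of these indices equals $k$. Summing over the bijections between classes proves the identity. ∎

### C.2 Proof of Theorem 4.1

**Part 1.** For integer $\alpha$, the number $Z_n(\alpha,\beta)$ is the value at $t_1=e^{-\beta}$ of an integer polynomial of degree at most $n^{\alpha+1}$. Apply Horner's rule.

**Part 2.** Write $\alpha=p/r$ in lowest terms, with $r\ge2$. Suppose that $s_N(\alpha,\beta)$ is polynomially bounded in $N$.

*From one point to an identity.* Each positive integer is uniquely $sj^r$ with $s$ free of $r$-th powers. Call $s$ its *core*. The $L_\alpha$ table satisfies
$$t_{sj^r}=y_s^{\,j^p},\tag{4}$$
where $y_s=e^{-\beta s^{p/r}}$.

Since $\gcd(p,r)=1$, the integers $s^p$ have distinct cores for distinct $s$. By Besicovitch's theorem, the algebraic numbers $\beta s^{p/r}$ are linearly independent over $\mathbb Q$. By Lindemann–Weierstrass, the $y_s$ are algebraically independent. A circuit that evaluates $Z_N(\alpha,\beta)$ therefore agrees with $Z_N(t)$ under the substitution (4), with the $y_s$ regarded as indeterminates.

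*Choosing the window.* Let $n$ be large and put $Q=n^5$. At most $n\sqrt{5Q}$ integers up to $5Q$ have a core smaller than $n$. Hence at most $2n^2\sqrt{5Q}=o(Q/\log Q)$ values $k\in[Q,2Q]$ have such an integer in the window $\{2k+d:|d|<n\}$. Choose a prime $k\in[Q,2Q]$ that is not among these values, and put $N=2k+n$.

If $u=sj^r<v$ have the same core, then $v-u\ge sj^{r-1}\ge\sqrt u$. Since $\sqrt Q>2n$, the integers in the window have distinct cores. By the choice of $k$, none of them shares a core with any of $1,\dots,n-1$. Finally, $k$ is the only integer below $N$ with core $k$, because $2^rk>N$.

Thus $t_k$ is a free variable, and we extract the coefficient of $t_k^{2k}$ by interpolation. Set $y_s=0$ for every remaining core except those of $2k,\dots,2k+n-1$. The integer $2k$ is squarefree, so we may also set $t_{2k}=-1$.

Let $f(x_1,\dots,x_{n-1})$ be the permanent of the generic symmetric Toeplitz matrix of order $n$ with zero diagonal. By Lemma 4.2, we now have a circuit of size $n^{O(1)}$ for
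$$f\big(v_1^{m_1},\dots,v_{n-1}^{m_{n-1}}\big),$$
where the $v_d$ are distinct indeterminates and the $m_d$ are positive integers.

*Removing powers.* Substitute for $v_d$ the Taylor polynomial of degree $n$ of $(1+\xi_d)^{1/m_d}$. The components of degree at most $n$ in $\xi$ add up to $f(\mathbf 1+\xi)$. Hence $f$ has circuits of polynomial size over $\mathbb C$.

Square roots can be taken in the same way. If $g$ has degree at most $D$ and $c=g(\mathbf 1)\ne0$, then $g(\mathbf 1+\xi)$ is the part of degree at most $D$ of
$$c\sum_{j=0}^D\binom{1/2}{j}\big(c^{-2}g(\mathbf 1+\xi)^2-1\big)^j.$$

Lemma 2.5, interpolation and one square root now give polynomial-size circuits for the generic Toeplitz permanent. Apply Lemma 2.2 and Proposition 2.4 to a matrix of indeterminates. Interpolation and a second square root give polynomial-size circuits for its permanent. Both roots are legitimate, because the all-ones matrix has nonzero permanent. Thus $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb C$.

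**Part 3.** Let $F$ be a nonzero integer polynomial in finitely many of the $t_k$. Since $t_1=e^{-\beta}$ is transcendental, substituting this value leaves a nonzero polynomial in $t_2,t_3,\dots$.

On the $L_\alpha$ table, $F$ is therefore a nontrivial linear combination of functions
$$\alpha\mapsto\exp\Big(-\beta\sum_{k\ge2}m_kk^\alpha\Big)$$
with distinct integer vectors $(m_k)$. The difference of any two exponents tends to $\pm\infty$ as $\alpha\to\infty$, so one term dominates. The combination is thus a nonzero analytic function of $\alpha$, and it has at most countably many zeros.

There are countably many polynomials $F$. Outside a countable set of $\alpha$, the numbers $e^{-\beta k^\alpha}$ are therefore algebraically independent. For such $\alpha$, a circuit that evaluates $Z_n(\alpha,\beta)$ computes the polynomial $Z_n(t)$. Its homogeneous component of degree $n$ is the polynomial $f$ above.

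On the instances of Theorem 2.1, we have $0\le f\le n^{5n}$. Reducing all constants and gates modulo $n^{5n}+1$ gives Boolean circuits of size $n^{O(1)}s_n(\alpha,\beta)$ for these instances.

If $s_n\le2^{o(n/\log n)}$, Theorem 2.1 then gives Boolean circuits of size $2^{o(m)}$ for the permanent of $0/1$ matrices with $m$ ones. The deterministic reductions in [12, 13] carry this over to counting satisfying assignments, contradicting non-uniform #ETH. ∎
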